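# Limits on recentring the Metropolis-Hastings proposal with an application to heavy-tailed targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Metropolis-Hastings chains on $\mathbb R^d$ that propose $m(x)+Z$ from $x$, where $Z$ has a fixed density $q$ and $m$ is any measurable map. When $q$ is subexponential, for instance a Student density, we show that for every target density $\pi$ the spectral gap is at most the essential lower limit of $q/\pi$ at infinity. Hence no choice of $m$ can weaken the tail condition under which Atchadé & Perron (2002) proved their restricted random walk to be geometrically ergodic. Moreover, the independence sampler has exactly the best gap whenever $q/\pi$ is smallest at infinity. For Student noise with $\nu$ degrees of freedom and a target of order $(1+\|x\|)^{-d-\beta}$, $0<\beta<\nu$, the best decay of the variance of bounded functions over all $m$ is of order $n^{-\beta/\min(2,\nu-\beta)}$. For the same targets, a proposal with two centres gives a geometrically ergodic chain.

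**AMS Classification:** 65C40, 60J22, 60J05.

**Keywords:** Metropolis-Hastings algorithm, Spectral gap, Geometric ergodicity, Subexponential densities, Polynomial rates.

## 1 Introduction.

The Metropolis-Hastings (MH) algorithm samples from a density $\pi$ by accepting or rejecting proposed moves. Many of its versions propose $m(x)+Z$ from the state $x$, where the noise $Z$ has a fixed density $q$. We call $m$ the *centring map*. The identity map, with symmetric noise, gives the Symmetric Random Walk (SRWMH) algorithm. A constant map gives the Independent (IMH) algorithm, and a gradient step gives the Langevin algorithm.

The SRWMH chain can be geometrically ergodic only if $\pi$ has an exponential moment (Jarner & Tweedie (2003)). Atchadé & Perron (2002) avoid this obstruction by changing the centring map. They take Student noise and let $m$ be the projection on a convex compact set. Their theorem 4.1 gives geometric ergodicity when $\pi$ is positive and continuous and $\pi\le Cq$. This is also the condition for the IMH chain, and their remark 4.1 suggests that the new chain has the advantage of mixing like a random walk on the compact set. One may then ask whether a better map $m$ could handle heavier tails, and how large a spectral gap it could give.

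In this paper we answer the first question and give a sharp bound for the second. For subexponential $q$, theorem 3.1 states that

$$\text{spectral gap}\ \le\ \operatorname*{ess\,liminf}_{\|x\|\to\infty}\frac{q(x)}{\pi(x)}$$

for every density $\pi$ and every measurable $m$. The map may be unbounded, discontinuous and chosen with full knowledge of $\pi$. It follows that the condition $\pi\le Cq$ is necessary. The bound is attained: if $q$ is a Student density with $\nu$ degrees of freedom and $\pi$ is its dilation by $\sigma\ge1$, the best gap over all centring maps is exactly $\sigma^{-\nu}$.

For Student noise and a target with a heavier polynomial tail, we also find the best polynomial rate. Up to a constant factor, no centring map improves on the better of the IMH and SRWMH algorithms.

Earlier obstructions to geometric ergodicity assume something about the behaviour of the chain at infinity. Jarner & Tweedie (2003) need uniformly tight increments. Roberts & Tweedie (1996b) treat Langevin proposals under conditions on the gradient. Liu, Zhou & Livingstone (2026) need an acceptance rate tending to one in a weighted sense. The lower bounds of Brešar, Mijatović & Roberts (2026) rest on drift conditions that are checked for the given kernel. For constant $m$, the exact rate is known (Liu (1996), Mengersen & Tweedie (1996), Atchadé & Perron (2002), Wang (2022)).

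The closest result we know for arbitrary $m$ is in section 5.3 of Brown & Jones (2024). They bound the acceptance probability at $x$ by $\|q\|_\infty/\pi(x)$, which gives no information where $\pi$ is small. We show that, for subexponential noise and a chain with a spectral gap, $\|q\|_\infty$ can be replaced by $(1+o(1))q(x)$.

Our proofs use the following consequence of reversibility. In an accepted move from $x$ to $y$, the point $y$ is typically close to $m(x)$, and $x$ is typically close to $m(y)$. So the unordered pair $\{x,m(x)\}$ moves locally even when $x$ does not.

Section 2 turns this observation into an inequality. Section 3 proves the bound on the spectral gap. Section 4 gives the optimal polynomial rate and shows by an example that a second centre removes the obstruction.

## 2 A Comparison Inequality for the Metropolis-Hastings Chain.

Throughout, $\pi$ and $q$ are probability densities on $\mathbb R^d$, $Z$ has density $q$, and $m:\mathbb R^d\to\mathbb R^d$ is a Borel map. We also write $\pi$ for the target measure. The closed ball of radius $L$ about the origin is $B_L$, and $|A|$ is the Lebesgue measure of $A$.

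**Algorithm 2.1.** *From the state $x$, draw $y=m(x)+Z$. Move to $y$ with probability*
$$\alpha(x,y)=\min\left(1,\frac{\pi(y)\,q(x-m(y))}{\pi(x)\,q(y-m(x))}\right),$$
*and otherwise stay at $x$.*

The chain lives on $\{\pi>0\}$. In stationarity its accepted moves have the symmetric density

$$F(x,y)=\min\{\pi(x)q(y-m(x)),\ \pi(y)q(x-m(y))\}.\tag{1}$$

The probability of rejection $r$ satisfies $(1-r(x))\pi(x)=\int F(x,y)\,dy$.

Let $K$ be the self-adjoint operator induced on $L^2(\pi)$, and let $K_0$ be its restriction to the space $L_0^2(\pi)$ of functions with mean zero. As in Atchadé & Perron (2002), the chain is called geometrically ergodic if its spectral gap $1-\|K_0\|$ is positive. See Roberts & Rosenthal (1997) for the link with convergence in total variation. Put

$$\mathcal E(h)=\langle h,(I-K)h\rangle=\frac12\iint F(x,y)\,(h(x)-h(y))^2\,dx\,dy,\qquad \gamma=\inf_h\frac{\mathcal E(h)}{\operatorname{Var}_\pi(h)}.$$

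Since $1-\|K_0\|\le\gamma$, it is enough to bound $\gamma$ from above.

We shall use the standard fact that $\gamma\le1-r$ $\pi$-almost everywhere, a quantitative form of proposition 5.1 of Roberts & Tweedie (1996a). Indeed, if $\{1-r\le t\}$ has positive probability, it has subsets $A$ of arbitrarily small positive probability. For these, $\gamma\pi(A)(1-\pi(A))\le\mathcal E(\mathbf 1_A)\le t\pi(A)$, so $\gamma\le t$. Hence, for almost every $x$,

$$\gamma\,\pi(x)\le\int F(x,y)\,dy\le \pi Q(x):=\int\pi(y)\,q(x-m(y))\,dy.\tag{2}$$

Here $\pi Q$ is the density of a proposal made in stationarity.

For a bounded Borel function $f$, define
$$\Gamma f(u)=\int q(z)\,(f(u+z)-f(u))^2\,dz .$$
This quantity depends on neither $\pi$ nor $m$.

**Lemma 2.1.** *Let $f,g$ be bounded Borel functions and let*
$$h(x)=f(x)\,g(m(x))+f(m(x))\,g(x).\tag{3}$$
*Then*
$$\mathcal E(h)\le2\iint F(x,y)\,\big[f(x)g(m(x))-f(m(y))g(y)\big]^2dx\,dy\tag{4}$$
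*and*
$$\mathcal E(h)\le4\int\big[f(x)^2\,\Gamma g(m(x))+g(x)^2\,\Gamma f(m(x))\big]\pi(x)\,dx.\tag{5}$$

*Proof.* Let $D(x,y)$ be the expression in brackets in (4). Then $h(x)-h(y)=D(x,y)-D(y,x)$, and (4) follows from the symmetry of $F$. Next,
$$D(x,y)=f(x)\,[g(m(x))-g(y)]+g(y)\,[f(x)-f(m(y))],$$
so $D^2$ is at most twice the sum of the squares of these two terms. Integrate the first square using $F(x,y)\le\pi(x)q(y-m(x))$, and the second using $F(x,y)\le\pi(y)q(x-m(y))$. This gives (5). □

The next proposition combines lemma 2.1 with the usual argument for deducing exponential integrability from a Poincaré inequality (see Aida & Stroock (1994)). Fix $\rho$ so large that
$$\pi\{x:\ x\in B_\rho,\ m(x)\in B_\rho\}\ge1/2 .$$

**Proposition 2.1.** *Suppose that $\gamma>0$. Let $f,g\ge0$ be bounded, with $\Gamma f\le\gamma f^2/16$ and $\Gamma g\le\gamma g^2/16$ everywhere. Then the function $h$ in (3) satisfies*
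$$\|h\|_{L^2(\pi)}\le14\,\sup_{B_\rho}f\ \sup_{B_\rho}g .$$

*Proof.* By (5), $\mathcal E(h)\le\gamma\|h\|^2/4$. Thus $\operatorname{Var}_\pi(h)\le\|h\|^2/4$ and $\pi(h)\ge\frac{\sqrt3}2\|h\|$. Let $S=2\sup_{B_\rho}f\,\sup_{B_\rho}g$. Since $h\le S$ with probability at least $1/2$,
$$\tfrac12(\pi(h)-S)_+^2\le\operatorname{Var}_\pi(h)\le\tfrac14\|h\|^2 .$$
Therefore $S\ge(\frac{\sqrt3}2-\frac1{\sqrt2})\|h\|\ge\|h\|/7$. □

As a first consequence, the obstruction of Jarner & Tweedie (2003) holds for every centring map when the noise has a light tail.

**Corollary 2.1.** *Suppose that $q(z)\le Ce^{-a\|z\|}$ for some $a>0$, and that $\gamma>0$. Then $\pi(x)\le C'e^{-s\|x\|}$ almost everywhere, for some $s>0$ and $C'<\infty$.*

*Proof.* Fix $x$, and take $g=1$ and $f(u)=e^{-s\|x-u\|/2}$. For $s\in(0,a)$ small enough, independently of $x$,
$$\Gamma f\le f^2\,E(e^{s\|Z\|/2}-1)^2\le\gamma f^2/16 .$$
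Proposition 2.1 gives $\pi Q(x)\le C\|h\|^2\le196\,Ce^{s\rho}e^{-s\|x\|}$. Now apply (2). □

## 3 Spectral Gap under Subexponential Noise.

In this section the noise satisfies the following condition.

**Subexponential Condition 3.1.** *The density $q$ is continuous and positive, and as $\|x\|\to\infty$:*

i. *$q(x-z)/q(x)\to1$, uniformly for $z$ in bounded sets.*

ii. *$(q*q)(x)/q(x)\to2$.*

Part (i) and integrability imply that $q$ vanishes at infinity, so $q$ is bounded. Also, for every $L$,
$$C_L:=\sup_{x\in\mathbb R^d,\ z\in B_L}\frac{q(x-z)}{q(x)}<\infty .$$

The condition holds for the Student densities
$$q(z)\propto(1+\|z\|^2/\lambda^2)^{-(d+\nu)/2},\qquad \nu,\lambda>0.\tag{6}$$
Part (i) is clear. For (ii), write $q*q(x)=2\int_{\|z\|\le\|x-z\|}q(z)q(x-z)\,dz$ for $x\neq0$. On this domain $q(x-z)\le2^{d+\nu}q(x)$, so dominated convergence applies.

The same argument covers $q(z)\propto\exp(-\|z\|^a)$ with $0<a<1$. In that case $q(z)q(x-z)/q(x)\le C\exp(-(1-a)\|z\|^a)$ on the same domain.

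The next lemma supplies the test functions.

**Lemma 3.1.** *Under condition 3.1, for every $\eta>0$ there is $\varepsilon>0$ such that $w=\min(q,\varepsilon)$ satisfies*
$$\int q(z)\Big(\sqrt{w(v-z)}-\sqrt{w(v)}\Big)^2dz\le\eta\,w(v)\qquad\text{for all }v\in\mathbb R^d.$$

*Proof.* Fix $L$ such that $T=\Pr(\|Z\|>L)<\eta/3$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform in $v$. Note that the distance from the origin to $\{q<\varepsilon\}$ tends to infinity.

Let $z\in B_L$. If $v$ is farther than $L$ from $\{q<\varepsilon\}$, then $w(v-z)=w(v)$. Otherwise, by (i),
$$\Big|\log\frac{w(v-z)}{w(v)}\Big|\le\Big|\log\frac{q(v-z)}{q(v)}\Big|=o(1).$$
So the integral over $B_L$ is $o(1)\,w(v)$.

Outside $B_L$, bound the square by $w(v)+w(v-z)$. If $q(v)\ge\varepsilon$, this part of the integral is at most $2Tw(v)$. If $q(v)<\varepsilon$, then $w(v)=q(v)$ and this part is at most
$$Tq(v)+\varepsilon\int_{\|v-z\|\le L}q(z)\,dz+\int_{\|z\|>L,\ \|v-z\|>L}q(z)q(v-z)\,dz .$$
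The second term is at most $\varepsilon C_L|B_L|\,q(v)$. For small $\varepsilon$ we have $\|v\|>2L$, and by (i) and (ii) the third term equals
$$q*q(v)-2\int_{B_L}q(z)q(v-z)\,dz=(2T+o(1))\,q(v).$$
In every case the whole integral is at most $(3T+o(1))\,w(v)$. □

Write $\omega=q/\pi$, with $\omega=\infty$ where $\pi=0$, and set
$$\ell=\lim_{R\to\infty}\ \operatorname*{ess\,inf}_{\|x\|>R}\ \omega(x).$$
We can now prove the main theorem.

**Theorem 3.1.** *Suppose that $q$ satisfies condition 3.1. Let $\pi$ be any probability density and $m$ any Borel map. If $\gamma>0$, then*
$$\lim_{\|x\|\to\infty}\frac{\pi Q(x)}{q(x)}=1.\tag{7}$$
*Consequently, whether or not $\gamma>0$,*
$$1-\|K_0\|\le\gamma\le\ell.\tag{8}$$

*Proof.* Inequality (8) is trivial if $\gamma=0$, and follows from (2) and (7) otherwise. So let $\gamma>0$. By (i) and Fatou's lemma, $\liminf\pi Q/q\ge1$. To bound the upper limit, we show that the states $y$ for which $y$ or $m(y)$ is large contribute little to $\pi Q(x)$.

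First consider large $y$. Take $w$ from lemma 3.1 with $\eta=\gamma/16$. For $x\in\mathbb R^d$ and $M\ge1$, put
$$f(u)=\sqrt{w(x-u)},\qquad g(u)=1+M\min(1,\|u\|/R).$$
Here $R=R(M)\ge M\rho$ is so large that $M^2E\min(1,\|Z\|/R)^2\le\eta$. Then $\Gamma f\le\eta f^2$ and $\Gamma g\le\eta\le\eta g^2$. On $B_\rho$ we have $f^2\le C_\rho q(x)$ and $g\le2$. Proposition 2.1 therefore gives $\|h\|^2\le784\,C_\rho q(x)$.

Now $h(y)^2\ge f(y)^2+f(m(y))^2g(y)^2$ and $q\le\max(1,\|q\|_\infty/\varepsilon)\,w$. Hence
$$\int\pi(y)q(x-y)\,dy+M^2\int_{\|y\|>R}\pi(y)\,q(x-m(y))\,dy\le A\,q(x),\tag{9}$$
where $A$ depends on neither $x$ nor $M$.

Next we bound the integrand of $\pi Q(x)$ pointwise. Choose $L_0$ with $\Pr(\|Z\|>L_0)\le\gamma/2$. By (1) and (2), for almost every $y$,
$$\gamma\pi(y)\le\int F(y,u)\,du\le\frac\gamma2\,\pi(y)+\|q\|_\infty\int_{\|u-m(y)\|\le L_0}\pi(u)\,du .$$
On the last domain of integration, $q(x-m(y))\le C_{L_0}q(x-u)$. So for $y$ outside a null set, and for all $x$,
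$$\pi(y)\,q(x-m(y))\le\frac{2\|q\|_\infty C_{L_0}}{\gamma}\int\pi(u)q(x-u)\,du\le A'q(x).\tag{10}$$
The last step uses (9), and $A'$ does not depend on $x$, $y$ or $M$.

Finally, for $L>0$, cover $\mathbb R^d$ by the three sets
$$\{y:\|m(y)\|\le L\},\qquad\{y:\|y\|>R\},\qquad G_L=\{y\in B_R:\|m(y)\|>L\}.$$
Use (i) on the first, (9) on the second and (10) on the third. This gives
$$\limsup_{\|x\|\to\infty}\frac{\pi Q(x)}{q(x)}\le1+\frac A{M^2}+A'|G_L| .$$
For fixed $M$, the sets $G_L\subseteq B_R$ decrease to the empty set, so $|G_L|\to0$. Letting $L\to\infty$ and then $M\to\infty$ proves (7). □

**Corollary 3.1.** *Suppose that $q$ satisfies condition 3.1, and let $\pi$ be any probability density.*

1. *Some centring map makes algorithm 2.1 geometrically ergodic if and only if $\pi\le Cq$ almost everywhere for some $C$. In that case every bounded centring map does so.*
2. *If $\operatorname{ess\,inf}\omega=\ell$, then the maximum of $1-\|K_0\|$ over all centring maps is $\ell$. It is attained by the IMH algorithm, $m=0$.*

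*Proof.* Suppose that $\gamma>0$. By (7), $\pi Q/q$ is bounded outside a ball. It is also bounded on that ball, since $\pi Q\le\|q\|_\infty$. So (2) gives $\pi\le Cq$.

The converse is the classical minorization argument. If $\|m\|\le L$, then $q(y-m(x))\ge\delta\pi(y)$ with $\delta=\operatorname{ess\,inf}\omega/C_L$. Thus $F(x,y)\ge\delta\pi(x)\pi(y)$ almost everywhere, which implies $\|K_0\|\le1-\delta$.

For $m=0$ we may take $\delta=\operatorname{ess\,inf}\omega$. Part 2 then follows from (8). □

**Remark 3.1.**

1. Let $q$ be given by (6), and let $\pi(x)=\sigma^{-d}q(x/\sigma)$ with $\sigma\ge1$. Then $\omega$ is radially nonincreasing with limit $\sigma^{-\nu}$. The best spectral gap over all centring maps is therefore exactly $\sigma^{-\nu}$. In particular, the restricted random walk has no larger gap than the IMH chain on this target, whatever compact set is used.

2. Suppose that condition 3.1 holds and $\gamma>0$. By (7) and Scheffé's lemma, $\pi(y)q(x-m(y))/q(x)\to\pi(y)$ in $L^1(dy)$. Hence, as $\|x\|\to\infty$ in $\{\pi>0\}$,
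$$1-r(x)=\int\min\{q(y-m(x)),\ \omega(x)\pi(y)\}\,dy+\omega(x)\,o(1).$$
If $\ell<\infty$ and $m$ is the projection on $B_R$, it follows that
$$\gamma\le\Pr(\|Z\|\ge R/2)+\ell\,\pi(B_{R/2}^c).$$
For such targets, the gap of the restricted random walk tends to zero as the ball grows.

3. Some tail condition on $q$ is needed in theorem 3.1. With Gaussian noise and a Laplace target on $\mathbb R$ we have $\ell=0$, yet the SRWMH chain is geometrically ergodic (Mengersen & Tweedie (1996)).

## 4 Targets with a Heavier Tail than the Noise.

In this section we assume that, for some positive constants $\beta,c_1,c_2$ and all $x$,
$$c_1(1+\|x\|)^{-d-\beta}\le\pi(x)\le c_2(1+\|x\|)^{-d-\beta}.\tag{11}$$
The letters $c$ and $C$ denote positive constants that depend only on $\pi$ and $q$. They may change from line to line.

Let $X\sim\pi$, and let $U_0,U_1,\dots$ be uniform on $B_1$, all independent. For $0\le t\le1$, the density $p_t$ of $tX+U_0$ satisfies
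$$p_t(u)\le C\pi(u)\,\big(t^\beta+\mathbf 1_{\{\|u\|\le2\}}\big).\tag{12}$$
Indeed, $p_t\le1/|B_1|$ everywhere. For $\|u\|>2$ we have $p_0(u)=0$, and for $t>0$,
$$p_t(u)\le t^{-d}\sup\{\pi(x):\|x\|\ge\|u\|/(2t)\}\le Ct^\beta\|u\|^{-d-\beta}.$$

### 4.1 The best polynomial rate.

With Student noise and $\beta<\nu$, corollary 3.1 rules out geometric ergodicity. We then measure convergence by
$$b_m(n)=\sup\big\{\|K_0^nf\|_{L^2(\pi)}^2:\ f\in L_0^2(\pi),\ |f|\le1\big\}.$$

**Theorem 4.1.** *Let $q$ be the Student density (6), and let $\pi$ satisfy (11) with $0<\beta<\nu$. Put $\kappa=\min(2,\nu-\beta)$. Then, for all $n\ge1$,*
$$c\,n^{-\beta/\kappa}\le\inf_m b_m(n)\le C\,n^{-\beta/\kappa},$$
*where the infimum is over all Borel maps. The upper bound holds for the IMH algorithm ($m=0$) if $\nu-\beta\le2$, and for the SRWMH algorithm if $\nu-\beta\ge2$.*

The new part is the lower bound, which holds even if $m$ is chosen as a function of $n$. Polynomial rates for the two classical algorithms go back to Jarner & Roberts (2002, 2007). We include a short proof of the upper bound in the norm used here. It uses weak Poincaré inequalities (Röckner & Wang (2001), Andrieu et al. (2022)) and a path argument in the manner of Diaconis & Stroock (1991).

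*Proof.* We begin with the lower bound. Since $\kappa<\nu$, we can fix an integer $p\ge2$ with $2p>\nu$ and $\kappa p/(p-1)<\nu$.

Let $R\ge1$. The annuli $A_j=\{2jR<\|x\|<(2j+2)R\}$, $j=1,\dots,4$, are disjoint. So one of them satisfies $\pi(A_j)+\pi(m^{-1}(A_j))\le1/2$. For this $j$, put
$$\varphi(x)=\big(1-\big|\,\|x\|/R-2j-1\big|\big)_+,\qquad f=\varphi^p,\qquad h=f+f\circ m,\qquad H=\pi(h^2).$$
By (11), $H\ge\pi(f^2)\ge cR^{-\beta}$. Since $\pi(h\ne0)\le1/2$, the Cauchy-Schwarz inequality gives $\operatorname{Var}_\pi(h)\ge H/2$.

Write $\delta=\min(1,\|x-m(y)\|/R)$, so that $|\varphi(x)-\varphi(m(y))|\le\delta$. Then
$$\begin{aligned}(f(x)-f(m(y)))^2&\le p^2\delta^2\,(\varphi(m(y))+\delta)^{2p-2}\\&\le C\delta^{2p}+C\delta^2\varphi(m(y))^{2p-2}\,\mathbf 1_{\{\|x\|>R\}}.\end{aligned}\tag{13}$$
The indicator can be inserted because $\delta=1$ whenever $\|x\|\le R$ and $\varphi(m(y))>0$.

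We integrate (13) against $F$, using $F(x,y)\le\pi(y)q(x-m(y))$. Since $2p>\nu\ge\kappa+\beta$, the first term gives
$$\iint F\delta^{2p}\le E\min(1,\|Z\|/R)^{2p}\le CR^{-\nu}\le CR^{-\kappa}H .$$
For the second term we use Hölder's inequality, the bound $\delta^2\le\delta^\kappa$, and $\int F(x,y)\,dy\le\pi(x)$:
$$\begin{aligned}\iint F\,\delta^2\varphi(m(y))^{2p-2}\mathbf 1_{\{\|x\|>R\}}&\le\Big(\iint F\,\delta^{\frac{\kappa p}{p-1}}f(m(y))^2\Big)^{1-\frac1p}\,\pi(B_R^c)^{\frac1p}\\&\le R^{-\kappa}\Big(H\,E\|Z\|^{\frac{\kappa p}{p-1}}\Big)^{1-\frac1p}\,(CR^{-\beta})^{\frac1p}\\&\le CR^{-\kappa}H .\end{aligned}$$
By (4) with $g=1$, we obtain $\mathcal E(h)\le C_*R^{-\kappa}\operatorname{Var}_\pi(h)$, where $C_*\ge1$ depends on neither $m$ nor $R$.

Take $R=(2C_*n)^{1/\kappa}$ and $\bar h=(h-\pi(h))/2$, so that $|\bar h|\le1$. The normalized spectral measure of $K_0$ at $\bar h$ has mean at least $1-1/(2n)$. By Jensen's inequality,
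$$b_m(n)\ge\|K_0^n\bar h\|^2\ge\Big(1-\frac1{2n}\Big)^{2n}\|\bar h\|^2\ge\frac H{32}\ge c\,n^{-\beta/\kappa}.$$

We turn to the upper bound. We claim that the algorithm named in the theorem satisfies, for all bounded $f$ and all $R\ge1$,
$$\operatorname{Var}_\pi(f)\le CR^\kappa\,\mathcal E(f)+CR^{-\beta}\|f\|_\infty^2.\tag{14}$$

For the IMH algorithm, $F(x,y)=\pi(x)\pi(y)\min(\omega(x),\omega(y))$. On $B_R\times B_R$ this is at least $cR^{-(\nu-\beta)}\pi(x)\pi(y)$. Since $\pi(B_R^c)\le CR^{-\beta}$, inequality (14) holds with exponent $\nu-\beta$.

For the SRWMH algorithm, let $N=\lceil R\rceil$. Put $Y_k=kX/N+U_k$ for $0\le k<N$, and $Y_N=X$. Given $(X,U_k)$, the variable $Y_{k-1}$ has density at most $1/|B_1|$. So by (12), the law of $(Y_k,Y_{k-1})$ restricted to the event $\{\|X\|\le R\}$ has density at most
$$C\pi(u)\mathbf 1_{\{\|u-v\|\le3\}}\le CF(u,v).$$
Summing along the path and using the Cauchy-Schwarz inequality,
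$$\operatorname{Var}_\pi(f)\le E\,(f(X)-f(U_0))^2\le CN^2\mathcal E(f)+4\|f\|_\infty^2\,\pi(B_R^c).$$
This is (14) with exponent $2$, and the claim is proved.

For both algorithms $K$ is a positive operator. Indeed, $r\ge0$, the kernel $\min(a,b)$ is positive semidefinite on $[0,\infty)$, and so is $q(x-y)$ because $q$ is a mixture of centred Gaussian densities.

Let $f\in L_0^2(\pi)$ with $|f|\le1$, and put $v_n=\|K_0^nf\|^2\le1$. Positivity gives $\mathcal E(K_0^nf)\le v_n-v_{n+1}$. If $v_n>0$, apply (14) to $K_0^nf$, taking $C\ge1$ and $R=(2C/v_n)^{1/\beta}$. This yields $v_n-v_{n+1}\ge c\,v_n^{1+\kappa/\beta}$. By convexity, $v_{n+1}^{-\kappa/\beta}-v_n^{-\kappa/\beta}\ge c$ as long as $v_{n+1}>0$. Hence $v_n\le Cn^{-\beta/\kappa}$. □

**Remark 4.1.** Let $P$ be the transition kernel. Since $\|K_0^nf\|^2=\langle f,K_0^{2n}f\rangle$, we have
$$b_m(n)\le2\int\|P^{2n}(x,\cdot)-\pi\|_{var}\,\pi(dx).$$
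So the lower bound of theorem 4.1 also holds for the average total variation distance.

### 4.2 An example with two centres.

It is known that polynomial tails can be handled by a change of variables, or by noise whose scale grows with the state (Dutta (2012), Johnson & Geyer (2012), Kamatani (2017), Livingstone (2021)). The next example borrows the idea of multiplicative moves from Dutta (2012), but keeps the noise fixed. It shows that corollary 2.1 and theorems 3.1 and 4.1 do not extend to a mixture of two translates of $q$.

**Proposition 4.1.** *Let $q$ be any positive continuous density, and let $\pi$ satisfy (11) with any $\beta>0$. Then the MH algorithm with proposal density*
$$Q(x,y)=\tfrac12\,q(y-x/2)+\tfrac12\,q(y-2x)$$
*is geometrically ergodic.*

*Proof.* Here $F(u,v)=\min\{\pi(u)Q(u,v),\pi(v)Q(v,u)\}$. This function is bounded away from zero on bounded sets. If $\|v-u/2\|\le3/2$, then $Q(u,v)\ge c$, $Q(v,u)\ge c$ and $\pi(v)\ge c\pi(u)$. Hence $F(u,v)\ge c\pi(u)$ for such pairs.

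Put $Y_0=X$, $Y_k=2^{-k}X+U_k$ for $k\ge1$, and $\tau=\min\{k\ge0:2^{-k}\|X\|\le3\}$. We always have $\|Y_{k+1}-Y_k/2\|\le3/2$, and $\|Y_k\|>2$ on $\{\tau>k\}$. By (12), the law of $(Y_k,Y_{k+1})$ restricted to $\{\tau>k\}$ has density at most $C2^{-k\beta}F$. Also, $Y_\tau$ has a bounded density supported in $B_4$ and is independent of $U_0$. So $(Y_\tau,U_0)$ has density at most $CF$.

For $\theta=\pm1$ and bounded $f$, let
$$\mathcal E_\theta(f)=\frac12\iint F(x,y)\,(f(x)-\theta f(y))^2dx\,dy\le\langle f,(I-\theta K)f\rangle .$$
We have the telescoping identity
$$f(X)-\theta^{\tau+1}f(U_0)=\sum_{k<\tau}\theta^k\big(f(Y_k)-\theta f(Y_{k+1})\big)+\theta^\tau\big(f(Y_\tau)-\theta f(U_0)\big).$$
Since $\sum_k2^{-k\beta/2}<\infty$, Minkowski's inequality gives
$$E\big(f(X)-\theta^{\tau+1}f(U_0)\big)^2\le C\,\mathcal E_\theta(f).$$

For $\theta=1$ this implies $\operatorname{Var}_\pi(f)\le C\mathcal E_1(f)$. For $\theta=-1$, note also that
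$$2Ef(U_0)^2\le E(f(U_0)+f(U_1))^2\le C\mathcal E_{-1}(f),$$
so that $\pi(f^2)\le C\mathcal E_{-1}(f)$. Bounded functions are dense in $L^2(\pi)$. Thus the spectrum of $K_0$ stays away from both $1$ and $-1$. □
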